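\documentclass{llncs}
\usepackage{amsmath,amssymb,algpseudocode}
\newcommand{\vars}{{\tt vars}}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{A Linear Time Modular Decomposition Algorithm for Irredundant Positive DNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The modular tree of a boolean function represents all its decompositions $F(G(X),Y)$ with disjoint $X$ and $Y$. We show that for a function given by an irredundant positive DNF, this tree can be computed deterministically in time linear in the length of the input, on a word RAM. In particular, AND-decomposition and read-once recognition take linear time for such DNFs. We also factor multilinear boolean polynomials in linear time. Under the Hitting Set Conjecture, AND-decomposition needs nearly quadratic time if the input may have redundant terms, or if the components may share one given variable.
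\end{abstract}

\section{Introduction}

A group of voters in a voting game is a \emph{committee} if it affects the outcome only through one joint decision \cite{Shapley}. The same notion is called a module in reliability theory \cite{BE} and a bound set in logic synthesis \cite{Ash}. In each case one has a boolean function of the form $F(G(X),Y)$, where $X$ and $Y$ are disjoint. All such sets $X$ are represented by a single \emph{modular tree}. For example, the positive DNF
\[
abu\vee abv\vee acu\vee acv\vee abw\vee acw\vee uw\vee vw\ \equiv\ \mathrm{maj}\,\big(a(b\vee c),\ u\vee v,\ w\big)
\]
has no disjoint AND- or OR-decomposition, but its modular tree gives the expression on the right. Once the tree is known, hard problems such as finding a smallest blocking coalition can be solved separately at each node.

The structure theory of modules is classical; see \cite{MR}. The known algorithms are polynomial but far from linear. Consider an irredundant positive DNF with $n$ variables, $m$ terms and length $\ell$. Bioch \cite{Bioch} computes the modular tree in time $O(mn^5)$. Habib, de Montgolfier, Mouatadid and Zou \cite{HMMZ} give an $O(n^3\ell)$ algorithm, which applies to arbitrary hypergraphs. Even for deciding whether the tree has only AND- and OR-nodes, i.e., for recognizing read-once functions, the best bound known to us is $O(n\ell)$, due to Golumbic, Mintz and Rotics \cite{GMR}. For graphs, modular decomposition has long been known to take linear time \cite{MS,CHPT}. Those algorithms do not apply here: the graph of variables occurring in a common term can have $\Theta(\ell^2)$ edges, and its modules need not be modules of the DNF.

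Ponomaryov \cite{Pon} studied decomposition into a conjunction of components that may share a given set of variables $\Delta$, and showed that it is polynomial for positive DNFs. For $\Delta=\varnothing$ and an irredundant input, the components are the children of an AND-root of the modular tree. He obtains them by factoring a multilinear polynomial, for which \cite{SV,EP15} give cubic algorithms and \cite{EP18} a subcubic one.

In this paper we compute the whole modular tree of an irredundant positive DNF, together with the DNFs at its nodes, in deterministic time $O(\ell)$ (Theorem~\ref{thm:main}). On the way we factor multilinear boolean polynomials in linear time (Theorem~\ref{thm:factor}). Assuming the Hitting Set Conjecture, we also show that linear time is lost for redundant inputs, and for $\Delta$-decomposition with $|\Delta|=1$ (Theorem~\ref{thm:lower}).

The algorithm selects a set of pivot variables greedily by increasing degree. Modules without a pivot are found recursively in smaller DNFs. The choice of pivots makes the recursion cheap even when these DNFs are charged as dense tables. Modules with a pivot are found all at once, by factoring the derivatives with respect to the pivots. Three ingredients come from earlier work. Separate treatment of modules that contain or avoid a pivot is standard for graphs \cite{EGMS}. The halving recursion in Section~\ref{sec:factor} was used for relations by Olteanu, Koch and Antova \cite{OKA}. The counting device in Lemma~\ref{lem:test} is due to Hui \cite{Hui}.

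\section{Preliminaries}

We identify a term with the set of its variables. A \emph{family} $\T$ is a nonempty set of terms, or equivalently a nonzero multilinear polynomial over $\mathbb F_2$. Its \emph{length} is $\ell(\T)=\sum_{t\in\T}(|t|+1)$. A \emph{clutter} is a family in which no term contains another. Clutters are the irredundant positive DNFs.

The \emph{degree} $\deg x$ of a variable is the number of terms containing it. Its \emph{link}, or derivative, is $\T_x=\{t\setminus\{x\}: x\in t\in\T\}$. Two variables are \emph{neighbours} if they occur in a common term. Connectivity of a family refers to this relation.

For families over disjoint variables, let $\G\times\A=\{g\cup a: g\in\G,\ a\in\A\}$. A set $U$ is a \emph{factor set} of $\T$ if $\T=\G\times\A$ with $\vars(\G)=U$. By unique factorization of polynomials, $\vars(\T)$ has a partition into \emph{blocks} such that the factor sets are the unions of blocks. In a clutter every term meets every block, since otherwise a factor would contain both an empty and a nonempty term.

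\begin{definition}[Module]
For a nonempty $X\subseteq\vars(\T)$, let $m(X)$ be the number of terms meeting $X$, and let
\[
\G_X=\{t\cap X: t\in\T,\ t\cap X\neq\varnothing\},\qquad
\A_X=\{t\setminus X: t\in\T,\ t\cap X\neq\varnothing\}.
\]
The set $X$ is a \emph{module} if the terms meeting $X$ form the family $\G_X\times\A_X$, that is, if $m(X)=|\G_X|\cdot|\A_X|$. We write $N(X)=\vars(\A_X)$.
\end{definition}

If $X$ is a module, every variable of $N(X)$ is a neighbour of every variable of $X$, and $X$ has no other outside neighbours.

Two sets \emph{overlap} if they intersect and neither contains the other. A collection of sets is \emph{laminar} if no two of them overlap; we store it as a forest. A module is \emph{strong} if it overlaps no module.

Let $X$ be a module of a clutter, with $|X|\geqslant 2$. It has \emph{type OR} if $\G_X$ is disconnected, and then its \emph{parts} are the connected components. It has \emph{type AND} if $\G_X$ has at least two blocks, and then its \emph{parts} are the blocks. In these cases $X$ is \emph{degenerate}, and otherwise it is \emph{prime}. The type and the parts depend only on $\G_X$.

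Let $\LL$ be a laminar collection of modules containing $\vars(\T)$ and all singletons. For an internal node $Z$ of $\LL$, the \emph{quotient} at $Z$ has the children of $Z$ as variables. Its terms are the sets of children met by the terms of $\G_Z$. We use the following classical facts; see \cite{Shapley,BE,MR,Bioch}.

\begin{proposition}[Structure of Modules]\label{prop:structure}
Let $\C$ be a clutter over $V=\vars(\C)\neq\varnothing$.
\begin{itemize}
\item[a.] A nonempty $X\subseteq V$ is a module iff the function of $\C$ has the form $F(G(X),V\setminus X)$. Then $\G_X$ is a clutter, and its modules are the modules of $\C$ contained in $X$.
\item[b.] The strong modules form a tree, the \emph{modular tree}, with root $V$ and the singletons as leaves. The children of a degenerate node are its parts.
\item[c.] The modules are the nodes of this tree and the unions of children of a degenerate node.
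\item[d.] Every quotient is a clutter. A set of its variables is a module of the quotient iff its union is a module of $\C$.
\end{itemize}
In particular, prime modules are strong, and so are the parts of any degenerate module.
\end{proposition}

We work on a RAM with words of $O(\log\ell)$ bits, and variables are integers of magnitude $O(\ell)$. Before processing a smaller family we renumber its variables, using a scratch array, so that the same holds for it. Tuples and strings of such integers can be sorted in linear time \cite{AHU}. After linear preprocessing, the following queries take constant time: lowest common ancestors (lca) and ancestors at a given depth in a tree \cite{BF1,BF2}, and longest common prefixes of suffixes of the input \cite{KSB,BF1}. Hence any $q$ substrings can be \emph{named} in time $O(\ell+q)$, so that two get the same name iff they are equal. It suffices to sort them by length and by the rank of the suffix at which they start, and to compare consecutive ones.

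\begin{lemma}[Testing a Laminar Collection]\label{lem:test}
Given a family $\T$ and a laminar collection $\LL$, the numbers $m(X)$, $|\G_X|$ and $|\A_X|$ for all $X\in\LL$ can be computed in time $O(\ell(\T))$. In particular, one can find all modules in $\LL$. If $\T$ is a clutter and $\LL$ consists of modules, all quotients can be computed within the same time.
\end{lemma}
\begin{proof}
Add the full set and the singletons to $\LL$. Number the variables in leaf order, so that every node is an interval, and write the terms as increasing strings.

The \emph{key nodes} of a nonempty term $t$ are its variables and the lca's of consecutive variables. There are fewer than $2|t|$ of them. They are closed under lca, and the tree they induce can be built with a stack in time $O(|t|)$. The \emph{segment} of a key node is the path that starts there and goes up, stopping just below the next key node of $t$, or at the root if there is none.

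The segments of $t$ partition the nodes that $t$ meets. For all nodes $X$ of one segment, $t$ has the same splitting $t=p\,g\,s$ with $g=t\cap X$. Give the segment two labels: the name of $g$, and the pair of names of $p$ and $s$. Then $m(X)$ is the number of segments through $X$. The numbers $|\G_X|$ and $|\A_X|$ count the distinct first and second labels of these segments.

Segments with the same first label start at the same node, so for that count we keep only the longest one. A segment with second label $(p,s)$ ends at the highest ancestor of its start that is disjoint from $p\cup s$. Thus two segments with the same second label either are disjoint or have the same top. In all three cases it remains to count, for each node, the groups of segments covering it, where the segments of a group have a common top.

For a group with starts $w_1,\dots,w_r$ in preorder, put $+1$ on each $w_i$, put $-1$ on each $\mathrm{lca}(w_i,w_{i+1})$, and put $-1$ on the parent of the top, if it exists. The sum over the subtree of $X$ is $1$ if the group covers $X$, and $0$ otherwise. One sort and one bottom-up summation handle all groups.

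For the quotients, suppose $t$ meets at least two children of $Z$. Then $Z$ is a key node of $t$, and these children are the tops of the segments of $t$ that end just below $Z$. Collect all such sets and remove duplicates. The remaining terms of the quotient are singletons. Since the quotient is a clutter, they are exactly the children that occur in no collected set. \qed
\end{proof}

\section{Factorization of Boolean Polynomials}\label{sec:factor}

\begin{theorem}[Factorization in Linear Time]\label{thm:factor}
The blocks of a family $\T$, i.e., the variable sets of the irreducible factors of a multilinear boolean polynomial, can be computed deterministically in time $O(\ell(\T))$.
\end{theorem}
\begin{proof}
Each variable occurring in all terms is a block. Remove these variables, and stop if no others remain. Otherwise pick a variable $x$. The families $\T_x$ and $\{t\in\T:x\notin t\}$ are both nonempty. Let $\T'$ be the one of smaller length, so that $\ell(\T')\leqslant\ell(\T)/2$, and compute its blocks recursively.

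Every irreducible factor of $\T$ not containing $x$ divides $\T'$. Hence the blocks of $\T$ not containing $x$ are exactly those blocks of $\T'$ that are factor sets of $\T$. The other variables form the block of $x$.

A set $U$ is a factor set of $\T$ iff it is a module and the set of terms missing $U$ is either empty or equal to $\A_U$. Lemma~\ref{lem:test} tests the first condition for all blocks $U$ of $\T'$ at once. It also gives $|\A_U|$ and the number of terms missing $U$. It remains to check whether every member of $\A_U$ is a term. These members are the pairs $(p,s)$ from the proof of that lemma. The set $p\cup s$ is a term iff $(p,s)$ is one of the $O(\ell(\T))$ ways to cut a term into a prefix and a suffix. All these checks are done by naming and one sort.

The running time satisfies $T(\ell)\leqslant T(\ell/2)+O(\ell)$, so it is linear. \qed
\end{proof}

\section{$\Delta$-decomposition of Positive DNFs}

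Following \cite{Pon}, an expression $\varphi$ is \emph{$\Delta$-decomposable} if $\varphi\equiv\psi_1\wedge\psi_2$, where $\psi_1$ and $\psi_2$ use only variables of $\varphi$, share only variables of $\Delta$, and each contain a variable outside $\Delta$. The finest $\varnothing$-decomposition components of a clutter are its irreducible factors \cite{EP15,Pon}. By Theorem~\ref{thm:factor} they can be computed in linear time.

For other inputs, one can substitute each assignment of $\Delta$, remove redundant terms, factor, and align the partitions as in \cite{Pon}. This takes time $O(2^{|\Delta|}\ell^2)$. We show that the exponent $2$ is optimal under the \emph{Hitting Set Conjecture} \cite{AVW}. The problem there is to decide, given two lists of $n$ subsets of a universe of size $c\log n$, whether some set of the first list meets all sets of the second. The conjecture states that there is no $\varepsilon>0$ such that this problem is solvable in time $O(n^{2-\varepsilon})$ for every constant $c$.

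\begin{theorem}[Redundant Terms and Shared Variables]\label{thm:lower}
Assume the Hitting Set Conjecture, and let $\varepsilon>0$. Neither of the following can be decided in time $O(\ell^{2-\varepsilon})$:
\begin{itemize}
\item[a.] whether a positive DNF, possibly redundant, is $\varnothing$-decomposable;
\item[b.] whether an irredundant positive DNF is $\{d\}$-decomposable, for a given variable $d$.
\end{itemize}
\end{theorem}
\begin{proof}
Let the universe have size $D$. The answer to a Hitting Set instance is negative iff the complement $P$ of every set in the first list contains some set $Q$ of the second list. Using fresh variables, replace each $Q$ and each $P$ by
\[
Q\cup\{p_1,\dots,p_{D+2-|Q|}\}\quad\text{and}\quad P\cup\{p_1,\dots,p_{D+2}\}\cup\{q_1,\dots,q_{D+1-|P|}\},
\]
respectively. This preserves the relation $Q\subseteq P$ and makes the sizes $D+2$ and $2D+3$.

Let $\B$ consist of the padded sets $P$. Let $\A$ consist of the padded sets $Q$, the term $\{w\}$, and the terms $\{u,w'\}$ for $u\in\vars(\B)$, where $w,w'$ are fresh. Both families are clutters, and no term of $\B$ is contained in a term of $\A$. With $\alpha,\beta$ denoting their DNFs, expand
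\[
h=(z_1\vee z_2)\,\alpha\vee z_1\beta,\qquad \varphi=d\,(z_1\vee z_2)\,\alpha\vee z_1\beta
\]
into DNFs of length $O(n\log n)$. The DNF $\varphi$ is irredundant.

If every term of $\B$ contains a term of $\A$, then $h\equiv(z_1\vee z_2)\,\alpha$ and $\varphi\equiv(z_1\vee dz_2)(d\alpha\vee\beta)$.

Otherwise some $b\in\B$ contains no term of $\A$. Then $z_1b$ is a prime implicant of $h$, and $z_2b$ is not. All terms $z_ia$ with $a\in\A$ are prime implicants too, so $h$ depends on all its variables. A $\varnothing$-decomposition of $h$ would therefore write its clutter of prime implicants as a product of two nonconstant factors. The only terms containing $w$ are $z_1w$ and $z_2w$, so the factor without $w$ is $\{\{z_1\},\{z_2\}\}$. Then $z_2b$ is a prime implicant, a contradiction. Setting $d=1$ in a $\{d\}$-decomposition of $\varphi$ would give a $\varnothing$-decomposition of $h$, so $\varphi$ has none either. \qed
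\end{proof}

\section{Modular Decomposition of Positive DNFs}

Throughout this section $\C$ is a clutter with $m$ terms, length $\ell$ and variable set $V\neq\varnothing$. Two variables are \emph{AND-twins} if they occur in the same terms, and \emph{OR-twins} if they have the same link. Any set of pairwise twins of one kind is a module. No variable has twins of both kinds, since distinct OR-twins have the same neighbours but never share a term.

\begin{lemma}[Finding Twins]\label{lem:twins}
The classes of AND-twins and of OR-twins of $\C$ can be computed in time $O(\ell)$.
\end{lemma}
\begin{proof}
For AND-twins, sort the occurrence lists of the variables.

For OR-twins, write the terms as increasing strings and sort them lexicographically. In a clutter, $t$ precedes $t'$ iff the least element of their symmetric difference lies in $t$. So the occurrence list of $x$ also lists $\C_x$ in sorted order. We represent $t\setminus\{x\}$ by $t$ and the position of $x$. Two such sets can be tested for equality by $O(1)$ common prefix queries. In the same time we can test whether a term $s$ equals such a set $a$ plus one variable, and find that variable: delete from $s$ the symbol following its longest common prefix with $a$, and compare.

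Variables without neighbours form one class. For any other $x$, let $u(x)$ be its neighbour of least degree, with ties broken by index. These neighbours are found from the two least variables of each term. OR-twins have the same degree and the same $u(x)$.

The variables with $\deg u(x)>\deg x$ are pairwise non-neighbours. Their links have total length at most $\ell$, so we write them out and sort them.

Now let $\deg u(x)\leqslant\deg x$. Let $a(x)$ be the first term of $\C_x$ containing $u(x)$. Among the terms containing $u(x)$, find the first term $s$ of the form $a(x)\cup\{z\}$. Both steps take time $O(\deg x)$. Group the variables by $(\deg x,u(x),s,z)$. OR-twins fall into the same group. The members of a group $Z$ have a common degree $\delta$, a common neighbour $u=u(x)$ and a common set $a=a(x)$. The sets $a\cup\{x\}$, $x\in Z$, are distinct terms containing $u$. Hence $|Z|\leqslant\deg u\leqslant\delta$.

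Refine $Z$ in $\delta$ rounds. In round $i$, split each current class by the $i$-th term of the link, comparing each member with one representative of each subclass found so far. There are at most $\delta|Z|$ successful comparisons. A failed comparison involves two variables that are never compared again, so there are at most $|Z|^2\leqslant\delta|Z|$ of these. The total time is $O(\sum_x\deg x)$. \qed
\end{proof}

The recursion solves a slightly more general problem. Given $\C$ and a nonempty set $W\subseteq V$, it returns a laminar collection of subsets of $W$ that includes every strong module of $\C$ contained in $W$.

\begin{definition}[Pivots and Cells]
Scan $W$ in order of nondecreasing degree. If the current variable $y$ is not yet in a cell, it becomes a \emph{pivot}. Its \emph{cell} $K_y$ consists of $y$ and those neighbours of $y$ in $W$ that are not yet in a cell.
\end{definition}

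No two pivots are neighbours. Thus every term contains at most one pivot, the cells are computed in time $O(\ell)$, and the links of the pivots have total length at most $\ell$. Moreover,
\begin{equation}\label{eq:degree}
\deg x\geqslant\deg y\quad\text{for all }x\in K_y .
\end{equation}

\begin{lemma}[Modules and Cells]\label{lem:cells}
Let $X\subseteq W$ be a module.
\begin{itemize}
\item[a.] If $X$ contains no pivot, then $X\subseteq K_y$ for some pivot $y\in N(X)$.
\item[b.] Suppose $X$ contains a pivot, and let $y$ be the first one. Then $N(X)$ contains no pivot, and $N(X)\cap W$ is covered by $K_y$ and earlier cells. All neighbours of $y$ in $X$ lie in $K_y$, and $X\setminus K_y$ is a union of later cells.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Variables of $X$ can enter only cells of pivots in $N(X)$. The first such pivot takes all of $X$.

(b) All of $N(X)$ consists of neighbours of $y$, which gives the first two claims. Variables of $X$ can therefore enter only cells of pivots in $X$, and none of them is in a cell before $y$ is scanned. For a later pivot in $X$, all its neighbours in $W\setminus X$ are already in cells, so its cell lies in $X$. \qed
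\end{proof}

We first treat modules without a pivot. For a pivot $y$, let $R_y$ be the set of terms containing $y$ if $\deg y\leqslant m/2$, and the set of terms not containing $y$ otherwise. The second case occurs for at most one pivot, since two variables of degree above $m/2$ are neighbours. In both cases
\begin{equation}\label{eq:rows}
|R_y|\leqslant\min(\deg y,\ m/2).
\end{equation}
Let $W_y$ consist of the variables of $K_y\setminus\{y\}$ that occur in $R_y$. If $W_y\neq\varnothing$, form the family
\[
\C^y=\{(t\cap W_y)\cup\{\tau_{t\setminus W_y}\}: t\in R_y\},
\]
with one fresh variable $\tau_S$ for each distinct set $S$. It is a clutter with $|R_y|$ terms. All these clutters can be built in time $O(\ell)$.

\begin{lemma}[Modules without a Pivot]\label{lem:without}
Let $X\subseteq W$ be a module of $\C$ with $|X|\geqslant2$ and with no pivot. Then one of the following holds:
\begin{itemize}
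\item[a.] for some pivot $y$, the set $X$ is contained in $W_y$ and is a module of $\C^y$ with the same family $\G_X$;
\item[b.] $X$ has type AND and its parts are singletons.
\end{itemize}
\end{lemma}
\begin{proof}
Take $y$ from Lemma~\ref{lem:cells}a. As $y\notin X$, the terms of $R_y$ meeting $X$ have the form $g\cup a$, where $g$ ranges over $\G_X$ and $a$ over a subset $\A'$ of $\A_X$. If $\A'\neq\varnothing$, then (a) holds.

Suppose $\A'=\varnothing$. Since $y\in N(X)$, the set $R_y$ must consist of the terms not containing $y$, and so $y$ lies in every term meeting $X$. By (\ref{eq:degree}), every $x\in X$ then occurs in exactly the same terms as $y$. Hence $\G_X=\{X\}$, and (b) holds. \qed
\end{proof}

To find the modules with a pivot, we order the variables so that each strong module of this kind comes after all its outside neighbours.

\begin{definition}[Layers]
Give each pivot $y$ weight $0$. For $x\in K_y\setminus\{y\}$, let $U$ be the block of the link $\C_y$ containing $x$. The weight of $x$ is
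\[
\begin{cases}
\infty&\text{if }U\not\subseteq K_y,\\
2m(U)+1&\text{if }U\subseteq K_y\text{ and }U\text{ is a module of }\C,\\
2m(U)&\text{otherwise,}
\end{cases}
\]
where $m(U)$ is counted in $\C$. The variables of one cell with one weight form a \emph{layer}. Layers are ordered by cell, earlier cells first, and within a cell by decreasing weight. If $V\setminus W$ is nonempty, it is an additional layer preceding all others.
\end{definition}

The blocks $U\subseteq K_y$, taken over all pivots $y$, are pairwise disjoint. So Theorem~\ref{thm:factor} and Lemma~\ref{lem:test} give the ordered layers in time $O(\ell)$.

\begin{lemma}[Modules and Layers]\label{lem:layers}
Let $X\subseteq W$ be a module.
\begin{itemize}
\item[a.] If $X$ contains no pivot, then it lies within one layer.
\item[b.] If $X$ is strong and contains a pivot, then it is a union of layers, and every layer meeting $N(X)$ precedes every layer in $X$.
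\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $y$ from Lemma~\ref{lem:cells}a. Then $X$ is a module of $\C_y$ with the same $\G_X$. If it lies in one block of $\C_y$, we are done. Otherwise, by Proposition~\ref{prop:structure}, it is a union of blocks of $\C_y$. Each of them is a block of $\G_X$, hence a module of $\C$ met by exactly the terms meeting $X$. So all variables of $X$ have weight $2m(X)+1$.

(b) Let $y$ be the first pivot in $X$. By Lemma~\ref{lem:cells}b, it suffices to show that the variables of $K_y\setminus X$ have larger weights than those of $K_y\cap X$. We have $\C_y=(\G_X)_y\times\A_X$. So each block of $\C_y$ is either \emph{inner}, a block of $(\G_X)_y$, or \emph{outer}, a block of $\A_X$. Let $\mathcal D=\G_X\times\A_X$ be the family of terms meeting $X$.

An inner block $U'$ lies in $K_y\cap X$, so its variables have weight at most $2m(X)+1$. An outer block $U$ is a block of $\mathcal D$ and meets every term of $\mathcal D$. Thus $m(U)\geqslant m(X)$, and in the case of equality $U$ is a module of $\C$. So the variables of $U\cap K_y$ have weight at least $2m(X)+1$.

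Suppose both weights equal $2m(X)+1$. Then $U$ and $U'$ are modules, and each is met by exactly the terms of $\mathcal D$. Both are factor sets of $\mathcal D$, hence so is $U\cup U'$, which is therefore a module of $\C$. It meets $X$, is not contained in $X$, and misses $y$. This contradicts the assumption that $X$ is strong. \qed
\end{proof}

\begin{lemma}[Modules with a Pivot]\label{lem:with}
In time $O(\ell)$ one can compute a laminar collection of unions of layers that includes every strong module $X\subseteq W$ which contains a pivot and has connected $\G_X$.
\end{lemma}
\begin{proof}
Write each term as the increasing string of the layers it meets. Build the trie of these strings, with the children of each node in layer order. For a layer $c$, let $f(c)$ be the first node labelled $c$ in preorder. Any other node $v$ labelled $c$ is incomparable with $f(c)$, because labels increase along paths. For each such $v$, join by an edge the two children of $\mathrm{lca}(f(c),v)$ that lead to $f(c)$ and to $v$.

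All edges join siblings. For each connected component $Q$ of the resulting graph on the non-root nodes, let $X_Q$ be the union of the layers $c$ for which $f(c)$ lies in a subtree rooted in $Q$. These sets are laminar. To obtain their forest, attach $Q$ to the component of its parent node, and attach $c$ to the component of $f(c)$. Then remove empty and repeated sets. All of this takes time $O(\ell)$.

Let $X$ be as in the statement. By Lemma~\ref{lem:layers}b, the strings of the terms meeting $X$ are exactly the concatenations $\hat a\hat g$, where $\hat a$ is the string of some $a\in\A_X$ and $\hat g$ is the string of some $g\in\G_X$. No other string contains a layer of $X$. Define the \emph{copy} at the node $\hat a$ to consist of the subtrees rooted at those children of $\hat a$ that are labelled by layers of $X$. Each copy contains every layer of $X$ and no other layer, and the copies contain all nodes labelled by layers of $X$.

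Distinct copies do not interleave in preorder. This is clear if the nodes $\hat a$ and $\hat a'$ are incomparable. If $\hat a'$ lies below $\hat a$, then the path from $\hat a$ to $\hat a'$ begins with a layer meeting $N(X)$. In that case the whole copy at $\hat a'$ precedes the copy at $\hat a$.

Consider the first copy, at a node $\hat a_0$, and let $Q_0$ be the set of its roots. This copy contains $f(c)$ for every layer $c\subseteq X$, and no other copy lies below $\hat a_0$. Hence no edge joins $Q_0$ to another child of $\hat a_0$. If a layer $c$ occurs below two members of $Q_0$, then both are connected to the member above $f(c)$. So distinct components within $Q_0$ would have disjoint sets of layers below them. Each term of $\G_X$ gives a path in one subtree, so $\G_X$ would be disconnected. Therefore $Q_0$ is a single component, and $X=X_{Q_0}$. \qed
\end{proof}

The two kinds of candidates can miss degenerate modules. The next lemma recovers them.

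\begin{lemma}[Completion by Twins]\label{lem:complete}
Let $\LL$ be a laminar collection of modules containing $V$ and the singletons. Let $X\notin\LL$ be a strong degenerate module whose parts belong to $\LL$. Then $X$ is the union of a twin class of some quotient of $\LL$.
\end{lemma}
\begin{proof}
Let $Z$ be the least member of $\LL$ containing $X$. Since $X$ is strong, each child of $Z$ lies in $X$ or is disjoint from $X$. The children inside $X$ are unions of parts of $X$, because the parts belong to $\LL$. There are at least two such children, because $X\notin\LL$. In the quotient at $Z$ they form a module whose family $\G$ consists of singletons if $X$ has type OR, and of one term if $X$ has type AND. So they are pairwise twins. Suppose their class contained another child $Y'$. Then for a child $Y\subseteq X$, the module $Y\cup Y'$ would overlap $X$, which is impossible. \qed
\end{proof}

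\begin{theorem}[Computing the Modular Tree]\label{thm:main}
The modular tree of an irredundant positive DNF of length $\ell$, with the types and quotients of all its nodes, can be computed deterministically in time $O(\ell)$ on a word RAM.
\end{theorem}
\begin{proof}
We solve the problem for $(\C,W)$ as follows. Solve it recursively for all $(\C^y,W_y)$ with $W_y\neq\varnothing$. Use Lemma~\ref{lem:test} to keep the returned sets that are modules of $\C$. They contain no pivot, so each lies within a layer by Lemma~\ref{lem:layers}a. Hence they form a laminar collection together with the sets from Lemma~\ref{lem:with}. Let $\LL$ consist of the modules in this collection, the singletons and $V$. Compute the quotients of $\LL$, and add to $\LL$ the unions of their twin classes of size at least two. These classes are disjoint, so the result is a laminar collection of modules. Return its members that are contained in $W$.

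\smallskip
\emph{Correctness.} We use induction on $m$; the recursive calls have fewer terms by (\ref{eq:rows}). Let $X\subseteq W$ be a strong module with $|X|\geqslant2$. By Lemma~\ref{lem:complete}, it suffices to show that before the twin classes are added, either $X\in\LL$, or $X$ is degenerate and its parts belong to $\LL$.

Suppose $X$ contains no pivot. In case (b) of Lemma~\ref{lem:without}, its parts are singletons. In case (a), $X$ has the same type and parts in $\C^y$ as in $\C$. By Proposition~\ref{prop:structure}, either $X$ is prime and strong in $\C^y$, or its parts are strong in $\C^y$. These sets are returned by the recursive call, and they are modules of $\C$.

Suppose $X$ contains a pivot. If $\G_X$ is connected, then $X\in\LL$ by Lemma~\ref{lem:with}. Otherwise $X$ has type OR. Each part $X'$ is then strong, has connected $\G_{X'}$, and satisfies $N(X')=N(X)$. By Lemma~\ref{lem:cells}b this set contains no pivot, so by Lemma~\ref{lem:cells}a the part $X'$ contains one. Hence $X'\in\LL$ by Lemma~\ref{lem:with}.

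\smallskip
\emph{Running time.} Apart from its recursive calls, a call takes time linear in the length of its clutter. Define the \emph{area} of a call as $m|W|$. Every term of $\C^y$ has one variable outside $W_y$, so the length of $\C^y$ is at most three times the area $|R_y||W_y|$ of its call. By (\ref{eq:degree}) and (\ref{eq:rows}), the calls made directly by $(\C,W)$ satisfy both
\[
\sum_y|R_y||W_y|\leqslant\sum_y\sum_{x\in K_y}\deg x\leqslant\ell
\qquad\text{and}\qquad
\sum_y|R_y||W_y|\leqslant\frac{m|W|}{2}.
\]
Apply the first bound to the initial call and the second to all later calls. The calls at depth $j\geqslant1$ then have total area at most $\ell/2^{j-1}$. So the total time is $O(\ell)$.

\smallskip
\emph{The tree.} For $W=V$ we obtain a laminar collection of modules that includes all strong ones. Compute its quotients. A node has type OR iff its quotient consists of singletons, and type AND iff its quotient has one term. By Proposition~\ref{prop:structure}, a member fails to be strong exactly when it is degenerate and its parent has the same type. Delete these members and compute the quotients once more. \qed
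\end{proof}

\begin{corollary}[Read-Once Functions and Blocking Coalitions]
Let $\varphi$ be an irredundant positive DNF of length $\ell$. In time $O(\ell)$ one can find a read-once formula equivalent to $\varphi$ or report that none exists. If every prime node of the modular tree has at most $k$ children, then a smallest set of variables meeting all terms can be found in time $O(2^k\ell)$.
\end{corollary}
\begin{proof}
A modular tree without prime nodes is a read-once formula. Conversely, each $\G_X$ is a restriction of $\varphi$. If $\varphi$ is read-once, then so is $\G_X$, and $X$ is not prime.

For the second claim, compute bottom-up the least number of variables that must be set to $0$ to falsify $\G_X$. Take the minimum over the children at an AND-node and the sum at an OR-node. At a prime node, try all sets of children that meet every term of the quotient. \qed
\end{proof}

The procedure {\tt Collect} below summarizes the recursion. The modular tree is obtained from {\tt Collect}$(\C,V)$ by the last step of the proof of Theorem~\ref{thm:main}.

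\medskip
\begin{algorithmic}[1]
\Procedure{Collect}{$\C,W$}
\State compute the pivots, the cells and the clutters $\C^y$
\State $\LL\gets$ the union of \Call{Collect}{$\C^y,W_y$} over all pivots $y$ with $W_y\neq\varnothing$
\State remove from $\LL$ the sets that are not modules of $\C$ \Comment{Lemma \ref{lem:test}}
\State factor the links of the pivots and compute the layers \Comment{Theorem \ref{thm:factor}}
\State add to $\LL$ the sets $X_Q$ that are modules \Comment{Lemmas \ref{lem:with} and \ref{lem:test}}
\State add $\vars(\C)$ and the singletons to $\LL$, and compute the quotients
\State add to $\LL$ the unions of the twin classes of the quotients \Comment{Lemma \ref{lem:twins}}
\State \textbf{return} $\{X\in\LL: X\subseteq W\}$
\EndProcedure
\end{algorithmic}

\end{document}
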